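\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\MM{{\mathcal M}}
\def\TT{{\mathcal T}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\eps{\varepsilon}
\def\set#1#2{\big\{#1\,:\,#2\big\}}

\begin{document}

\title{Recurrent Neural Networks of Optimal Depth\\ for D\"orfler Marking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many stacked layers a recurrent neural network needs in order to mark elements by D\"orfler's criterion. For $N$ elements and hidden states of dimension $w\geq 5$, the answer is of order $1+\log\log N/\log w$ if the marked set has to be minimal up to a constant factor, and of order $1+\log N/\log w$ if it has to be minimal up to one element. The upper bounds are attained by explicit ReLU networks which need neither a tolerance nor a round-off assumption. The lower bounds hold for arbitrary continuous cells in exact real arithmetic and follow from a topological round elimination argument.
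\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Adaptive finite element methods owe much of their convergence theory to one rule for selecting elements. D\"orfler marking~\cite{doerfler} picks a set of elements which carries a fixed fraction $\theta$ of the squared error estimator. It is known since~\cite{stevenson07,ckns} that the loop
\begin{align*}
\fbox{Solve}\longrightarrow\fbox{Estimate}\longrightarrow\fbox{Mark}\longrightarrow\fbox{Refine}
\end{align*}
converges with optimal rates if $\theta$ is small and the cardinality of this set is minimal up to a constant factor. We refer to~\cite{axioms} for the general theory and to~\cite{ds}, where the restriction on $\theta$ is removed for the Poisson problem. On a conventional computer, marking is cheap. Quasi-minimal sets are found in linear time by binning~\cite{stevenson07}, and minimal sets do not cost more~\cite{pp}.

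Bohn and Feischl~\cite{bf} proposed to hand the two middle steps of the loop to a deep recurrent neural network (RNN); see, e.g.,~\cite{yang,gkp,se} for later uses of neural networks in mesh refinement. Each layer of a deep RNN runs once through the list of the $N$ elements, keeps a hidden state of small dimension $w$, and passes its final state on to the next layer. The estimator in~\cite{bf} occupies a single layer. The marking network in~\cite[Section~4.3]{bf}, on the other hand, locates the cut-off value by bisection and has about $\log(N/\eps)$ layers. It returns a minimal set for indicators which are perturbed by $\eps/N$ each, and it emulates comparisons under the assumption that distinct numbers are never too close. No lower bound on the size of a marking network seems to be known.

This leads to the question of the present work: How many layers does D\"orfler marking really need?

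We give upper and lower bounds which match. The first main result, in Section~\ref{sec:main1}, is a ReLU network with $w=5$ and $\mathcal O(\log\log N)$ layers which finds a quasi-minimal D\"orfler set for every sequence of real indicators. This is exponentially fewer layers than in~\cite{bf}, and no tolerance is involved. With $\mathcal O(\log N)$ layers, the same construction finds a set which is minimal up to one element. The second main result, in Section~\ref{sec:main2}, shows that both orders are optimal, even if the ReLU cells are replaced by arbitrary continuous maps. In particular, no deep RNN of fixed size performs D\"orfler marking on all meshes, and the two versions of marking, which cost the same on a conventional computer, are separated by an exponential gap. We also determine how depth and width can be traded against each other.

Related trade-offs are known for finding a median in several passes over a data stream, both for algorithms which only store and compare input elements~\cite{mp} and for algorithms with a limited number of bits~\cite{gm,ccm}. Recent lower bounds for multi-layer state space models~\cite{zubic} count bits as well. From this literature we borrow the reduction of pointer jumping in a tree to selection~\cite{ccm} and the idea of eliminating one round of communication at a time~\cite{mnsw,gm}. The counting arguments themselves are of no use here, because one real number holds arbitrarily many bits. Continuity alone is a weak restriction: as shown in~\cite{knu}, about $\log_2 n$ adaptively chosen continuous measurements determine a vector in $\R^n$ to any accuracy. The classical bounds for real-valued messages~\cite{abelson} require differentiability and concern the exact evaluation of smooth functions. We replace counting by an argument from dimension theory, which eliminates a round without any loss in the remaining problem.

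\medskip

Section~\ref{sec:main} defines the marking problem and the networks and states the main results, which are discussed in Section~\ref{sec:discussion}. Section~\ref{sec:construction} builds the network behind the upper bound. Section~\ref{sec:lower} builds the inputs behind the lower bound.

\section{Model Problem \& Main Results}\label{sec:main}
Throughout, $0<\theta<1$ is fixed, $N\geq 2$, and $t_+:=\max\{t,0\}$.

\subsection{D\"orfler marking}
Let $\TT=\{T_1,\ldots,T_N\}$ be a mesh with error indicators $\rho_T$. The marking step only sees the sequence $\bx=(x_1,\ldots,x_N)\in[0,\infty)^N$ with $x_i=\rho_{T_i}^2$. We write $S:=\sum_{i=1}^N x_i$ and
\begin{align*}
N_\theta=N_\theta(\bx):=\min\Big\{\#\MM\,:\,\MM\subseteq\{1,\ldots,N\},\ \sum_{i\in\MM}x_i\geq\theta S\Big\}.
\end{align*}
For $C\geq 1$, we call $\MM\subseteq\{1,\ldots,N\}$ a \emph{$(\theta,C)$-marking} of $\bx$ if
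\begin{align}\label{eq:marking}
\sum_{i\in\MM}x_i\geq\theta S\quad\text{and}\quad \#\MM\leq C N_\theta(\bx)+1.
\end{align}
For $C>1$, this is the usual quasi-minimal D\"orfler marking, up to the value of the constant. For $C=1$, the set is minimal up to one element. The conditions~\eqref{eq:marking} are invariant under scaling, and we denote the set of \emph{normalized} sequences by
\begin{align*}
\Delta_N:=\set{\bx\in[0,\infty)^N}{S=1}.
\end{align*}

\subsection{Definition of Deep Recurrent Neural Networks}\label{sec:rnn}
A \emph{continuous deep RNN} with $k$ layers and width $w$ computes hidden states $h_i^j\in\R^w$ by
\begin{align}\label{eq:rnn}
h_i^j:=B_{j,i}\big(x_i,\,h_i^{j-1},\,h_{i-1}^{j},\,h_N^{j-1}\big),\qquad j=1,\ldots,k,\quad i=1,\ldots,N,
\end{align}
where $h_0^j:=0$, $h_i^0:=0$, and the \emph{cells} $B_{j,i}\colon\R^{1+3w}\to\R^w$ are continuous. Thus a cell sees the current indicator, the state of the previous layer at the current position, its own previous state, and the final state of the previous layer. A \emph{read-out} then decides from $(i,x_i,h_i^1,\ldots,h_i^k)$ whether $i$ is marked. It may be an arbitrary function, but it does not feed back into the states. The network \emph{performs $(\theta,C)$-marking} on a set of sequences if the marked set satisfies~\eqref{eq:marking} for each of them.

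Note that the width only limits the dimension of the states. The cells may be of any size and use any continuous activation function, so that gated architectures are included.

We speak of a \emph{ReLU deep RNN} if $B_{j,i}=B_j$ does not depend on $i$ and is a feed-forward ReLU network. These are the deep RNNs of~\cite{bf} up to notation. There, a layer receives $h_N^{j-1}$ at the first position only and receives $x_i$ only through the previous layer. Carrying both along in the state turns~\eqref{eq:rnn} into that format, with states of dimension $2w+1$.

The read-out in~\cite{bf} marks $i$ if one output $y_i$ is positive. The following observation explains why we admit other read-outs. It also shows that the round-off assumption~\cite[Assumption~2.2]{bf} cannot simply be dropped, no matter how large the network is.

\begin{proposition}\label{prop:sign}
Let $\by\colon\Delta_N\to\R^N$ be continuous and suppose that $\MM(\bx):=\set{i}{y_i(\bx)>0}$ satisfies $\sum_{i\in\MM(\bx)}x_i\geq\theta$ for all $\bx\in\Delta_N$. Then there is $\bx\in\Delta_N$ with $N_\theta(\bx)\leq 2$ and $\#\MM(\bx)\geq N-1$.
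\end{proposition}

The short proof is given in Section~\ref{sec:sign}. Our networks use the following read-out, which is the rule known as systematic sampling~\cite{madow}. The state $h_i^k$ contains two consecutive values $\Psi_{i-1}\leq\Psi_i$ of a running sum as well as a unit $u\geq0$, and
\begin{align}\label{eq:readout}
i\text{ is marked}\quad:\Longleftrightarrow\quad(\Psi_{i-1},\Psi_i]\text{ contains an integer multiple of }u.
\end{align}

\subsection{Main Result 1}\label{sec:main1}
Define
\begin{align}\label{eq:qK}
q:=\begin{cases}\min\{C,2\}^{1/4}&C>1,\\ \big(1+\tfrac1{2N}\big)^{1/4}&C=1,\end{cases}
\qquad\text{and}\qquad K:=\frac{\log\big(3N/(1-\theta)\big)}{\log q}.
\end{align}
Thus $K\simeq\log N$ for fixed $C>1$, and $K\simeq N\log N$ for $C=1$.

\begin{theorem}\label{thm:upper}
Let $C\geq1$, $w\geq5$, and $k\geq2$ satisfy
\begin{align*}
(w-3)^{k-1}\geq K.
\end{align*}
Then there is a ReLU deep RNN with $k$ layers, width $w$, and read-out~\eqref{eq:readout} which performs $(\theta,C)$-marking on all normalized sequences of length at most $N$. With one additional layer, it does so on all non-negative sequences of length at most $N$. Each cell has depth $\mathcal O(1)$ and $\mathcal O(w)$ non-zero weights, with absolute constants.
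\end{theorem}

The proof is found in Section~\ref{sec:proofupper}.

\subsection{Main Result 2}\label{sec:main2}
Define
\begin{align}\label{eq:Lambda}
\Lambda:=\frac{\log(\theta N)}{4\log(32C)}\quad\text{for }C>1\qquad\text{and}\qquad\Lambda:=\frac{\sqrt{\theta N}}{40}\quad\text{for }C=1.
\end{align}

\begin{theorem}\label{thm:lower}
Let $C\geq 1$. Suppose that a continuous deep RNN with $k\geq1$ layers, width $w\geq1$, and any read-out performs $(\theta,C)$-marking on $\Delta_N$. Then
\begin{align}\label{eq:lower}
(2w+2)^{2(k-1)}>\Lambda\quad\text{and}\quad(2kw)^{k-1}>\Lambda.
\end{align}
The same is true if the marked sets only satisfy
\begin{align}\label{eq:weak}
\sum_{i\in\MM}x_i\geq\Big(\theta-\frac{1-\theta}{N}\Big)S\quad\text{and}\quad\#\MM\leq CN_\theta(\bx)+1.
\end{align}
\end{theorem}

We prove this in Section~\ref{sec:prooflower}. Taken together, the two theorems answer our question.

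\begin{corollary}\label{cor:sharp}
Fix $\theta$ and $C$. Among the networks which perform $(\theta,C)$-marking on $\Delta_N$, let $k_{\min}(w)$ be the least number of layers at width $w$, and let $w_{\min}(k)$ be the least width with $k$ layers. For all sufficiently large $N$, uniformly in $w\geq5$, we have
\begin{align*}
k_{\min}(w)\simeq 1+\frac{\log\log N}{\log w}\quad\text{if }C>1,\qquad\qquad
k_{\min}(w)\simeq 1+\frac{\log N}{\log w}\quad\text{if }C=1,
\end{align*}
and one layer does not suffice at any width. For $C>1$ and every fixed $k\geq2$, we have
\begin{align*}
w_{\min}(k)\simeq(\log N)^{1/(k-1)}.
\end{align*}
These statements hold both in the class of continuous deep RNNs and in that of ReLU deep RNNs.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give, in either class,
\begin{align*}
1+\frac{\log\Lambda}{2\log(2w+2)}<k_{\min}(w)\leq1+\Big\lceil\frac{\log K}{\log(w-3)}\Big\rceil
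\quad\text{and}\quad
\frac{\Lambda^{1/(k-1)}}{2k}<w_{\min}(k)\leq\big\lceil K^{1/(k-1)}\big\rceil+3.
\end{align*}
For large $N$, we have $\Lambda\simeq K\simeq\log N$ if $C>1$, and $\log\Lambda\simeq\log K\simeq\log N$ if $C=1$. For $k=1$, the bound~\eqref{eq:lower} reads $\Lambda<1$, which fails for large $N$.
\end{proof}

\begin{remark}\label{rem:perturbed}
Condition~\eqref{eq:weak} with $C=1$ covers the perturbed marking of~\cite{bf}. Suppose that $\MM$ is a minimal D\"orfler set for some $\widetilde\bx$ with $\sum_i|x_i-\widetilde x_i|\leq\delta:=(1-\theta)S/N$. For every index set $A$, the quantity $\sum_{i\in A}x_i-\theta\sum_ix_i$ changes by at most $\delta$ when $\bx$ is replaced by $\widetilde\bx$. This gives the first inequality in~\eqref{eq:weak}. The second one is trivial if $N_\theta=N$. Otherwise, let $\sigma\geq\theta S$ be the sum of the $N_\theta$ largest entries of $\bx$. The $N_\theta+1$ largest entries sum to at least $\sigma+(S-\sigma)/N\geq\theta S+\delta$. Hence their indices form a D\"orfler set for $\widetilde\bx$, and $\#\MM\leq N_\theta+1$.
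\end{remark}

\begin{remark}\label{rem:pde}
Theorem~\ref{thm:lower} also applies to networks which estimate and mark at once, as the network ADAPTIVE in~\cite{bf} does. Consider the Poisson problem with homogeneous Dirichlet data, elements of degree $p$, and the residual estimator on any mesh with $N$ elements, listed in any order. Let $\psi_i$ be a polynomial of degree $p+1$ which is $L^2(T_i)$-orthogonal to all polynomials of degree $p$ and satisfies ${\rm diam}(T_i)\|\psi_i\|_{L^2(T_i)}=1$. For the right-hand side $f|_{T_i}:=\sqrt{x_i}\,\psi_i$, the Galerkin solution vanishes and $\rho_{T_i}^2=x_i$. The local data at position $i$ (the geometry and the discrete solution on the patch, and $f|_{T_i}$) are then a continuous function of $x_i$ alone, which can be absorbed into the cells and the read-out. Hence~\eqref{eq:lower} holds for every such network that marks correctly for all $f$ which are piecewise polynomials of degree $p+1$ on this mesh.
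\end{remark}

\section{Discussion of the main results}\label{sec:discussion}
\subsection{Theoretical results}
A $(\theta,C)$-marking of $\bx\neq0$ has at most $(C+1)N_\theta$ elements. If the network from Theorem~\ref{thm:upper} is fed with the squared indicators, it therefore meets the requirements on the marking step in the optimality theorems of~\cite{axioms,ds}. For this purpose $\mathcal O(\log\log N)$ layers are enough. Logarithmic depth, as in~\cite{bf}, is the price of minimal cardinality. By Remark~\ref{rem:perturbed}, it cannot be avoided at bounded width if the tolerance is at most $(1-\theta)S/N$ and all real inputs have to be handled.

The scope of the lower bound is limited in three ways. First, it concerns deterministic networks which are correct on all real inputs. If only finitely many inputs are admitted, a continuous cell can store the whole sequence in one number, and the dimension of the state is no restriction. Second, it concerns D\"orfler's criterion and not every strategy with optimal rates. The maximum strategy, for example, needs only two layers of bounded width~\cite[Section~5.2]{bf}; see~\cite{dks,li} for optimality results on this strategy and a modification of it. Third, one may relax~\eqref{eq:marking} by comparing $\#\MM$ with $N_{\theta'}(\bx)$ for a fixed $\theta'>\theta$. Our proof does not cover this relaxation, and we do not know whether it admits networks of fixed size.

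\subsection{Practical implementation}
The constants in Theorem~\ref{thm:upper} are small. For $\theta=1/2$ and $C=2$ we have $K=4\log_2(6N)$. Hence ten layers of width five, including the one which computes $S$, handle all meshes with up to $10^{18}$ elements.

For fixed $C>1$, $w=5$, and the least admissible $k$, the whole network has $\mathcal O(\log\log N)$ non-zero weights, of magnitude $\mathcal O(N^2)$. If bounded weights are preferred, as in~\cite{bf}, each large factor can be replaced by a chain of doublings. The large factors of each layer are the square roots of those of the previous one, so this results in $\mathcal O(\log N)$ non-zero weights in total. All our statements refer to exact arithmetic, and we make no claim about finding the weights by training.

\section{Construction of the Neural Network}\label{sec:construction}
In this section, $q$ and $K$ are taken from~\eqref{eq:qK}, $b:=w-3\geq2$, and $\bx\in[0,\infty)^N$ satisfies $S>0$.

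\subsection{Bisection without comparisons}
The D\"orfler cut-off, i.e., the $N_\theta$-th largest entry, is a discontinuous function of $\bx$. We replace it by the fixed point of a continuous monotone function. For $x,t\geq0$, define
\begin{align*}
\phi(x,t):=\min\Big\{x,\frac{q}{q-1}(x-t)_+\Big\}\quad\text{and}\quad g(t):=\sum_{i=1}^N\phi(x_i,t)-\theta S.
\end{align*}
The function $\phi$ is continuous and non-increasing in $t$, and
\begin{align}\label{eq:phi}
0\leq\phi(x,t)\leq x,\qquad\phi(x,t)=0\text{ for }x\leq t,\qquad\phi(x,t)=x\text{ for }x\geq qt.
\end{align}

\begin{lemma}\label{lem:fixed}
There is a unique $t^\star\geq0$ with $g(t^\star)=t^\star$. With $a_0:=(1-\theta)S/(3N)$, it satisfies $a_0\leq t^\star\leq q^Ka_0$.
\end{lemma}
\begin{proof}
The function $g$ is continuous and non-increasing with $g(0)=(1-\theta)S>0$ and $g(S)=-\theta S<0$. Hence it has a unique fixed point, and $t^\star\leq S=q^Ka_0$. From~\eqref{eq:phi} and $q\leq2$ we get $\phi(x,t)\geq x-2t$. This shows $t^\star\geq(1-\theta)S-2Nt^\star$ and therefore $t^\star\geq a_0$.
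\end{proof}

The advantage of a fixed point is that $t^\star$ always lies between $t$ and $g(t)$. A search step can thus be written without any case distinction.

\begin{lemma}\label{lem:search}
Let $0<t_0<t_1<\ldots<t_b$ and let $1\leq j^\star\leq b$ be an index with $t_{j^\star-1}\leq t^\star\leq t_{j^\star}$. Then
\begin{align}\label{eq:update}
a:=t_0+\sum_{j=1}^b\big(\min\{t_j,g(t_j)\}-t_{j-1}\big)_+
\end{align}
satisfies $t_{j^\star-1}\leq a\leq t^\star$ and $g(t_{j^\star})\leq a\leq g(t_{j^\star-1})$.
\end{lemma}
\begin{proof}
For $j<j^\star$, we have $g(t_j)\geq t^\star\geq t_j$, and the $j$-th summand equals $t_j-t_{j-1}$. For $j>j^\star$, we have $g(t_j)\leq t^\star\leq t_{j-1}$, and the summand vanishes. For $j=j^\star$, we have $g(t_j)\leq t^\star\leq t_j$, and the summand is $(g(t_j)-t_{j-1})_+$. Altogether, $a=\max\{t_{j^\star-1},g(t_{j^\star})\}\leq t^\star\leq g(t_{j^\star-1})$.
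\end{proof}

\subsection{From the cut-off to the marked set}
Once $t^\star$ is known up to the factor $q$, only the entries close to $t^\star$ remain undecided. We take them in the order of the list until enough mass is collected. The following lemma is a continuous version of the binning in~\cite{stevenson07}.

\begin{lemma}\label{lem:round}
Let $t_j=q^jt_0$ for $j=0,\ldots,b$ with $0<t_0\leq t^\star\leq t_b$, and let $a$ be given by~\eqref{eq:update}. Set $u:=a/q$, $\Theta:=\theta S+a$, and $P_{i,j}:=\sum_{l=1}^i\phi(x_l,t_j)$. Starting from $\Phi_0=\Psi_0=0$, define
\begin{align}\label{eq:PhiPsi}
\begin{split}
\Phi_i&:=P_{i,b}+\sum_{j=1}^b\min\big\{P_{i,j-1}-P_{i,j},\,(\Theta-P_{N,j})_+\big\},\\
\Psi_i&:=\Psi_{i-1}+\min\{\Phi_i-\Phi_{i-1},\,u\}.
\end{split}
\end{align}
Then the set $\MM$ selected by~\eqref{eq:readout} is a $(\theta,C)$-marking of $\bx$, and $x_i>0$ for all $i\in\MM$.
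\end{lemma}
\begin{proof}
\emph{Step 1: The increments $\mu_i:=\Phi_i-\Phi_{i-1}$.} Choose $j^\star$ as in Lemma~\ref{lem:search}. Since $g(t_j)=P_{N,j}-\theta S$, that lemma gives $P_{N,j^\star}\leq\Theta\leq P_{N,j^\star-1}$. The differences $P_{i,j-1}-P_{i,j}$ are non-negative and non-decreasing in $i$. For $j<j^\star$, we have $P_{N,j}\geq\Theta$, and the $j$-th summand in~\eqref{eq:PhiPsi} vanishes. For $j>j^\star$, we have $\Theta-P_{N,j}\geq P_{N,j-1}-P_{N,j}$, and the summand equals $P_{i,j-1}-P_{i,j}$. Hence
\begin{align*}
\Phi_i=P_{i,j^\star}+\min\big\{P_{i,j^\star-1}-P_{i,j^\star},\,\Theta-P_{N,j^\star}\big\}.
\end{align*}
This shows $\sum_i\mu_i=\Phi_N=\Theta$ and $\phi(x_i,t_{j^\star})\leq\mu_i\leq\phi(x_i,t_{j^\star-1})$. Put $U:=q^3u$. From $t_{j^\star-1}\leq a\leq qt_{j^\star-1}$ we obtain $u\leq t_{j^\star-1}$ and $qt_{j^\star}\leq U$. With~\eqref{eq:phi}, it follows that
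\begin{align}\label{eq:mu}
0\leq\mu_i\leq x_i,\qquad\mu_i=0\text{ for }x_i\leq u,\qquad\mu_i=x_i\text{ for }x_i\geq U.
\end{align}

\emph{Step 2: The D\"orfler criterion.} The interval $(\Psi_{i-1},\Psi_i]$ has length $\min\{\mu_i,u\}$. It contains at most one multiple of $u$, and exactly one if $\mu_i\geq u$. Thus $\#\MM=\lfloor\Psi_N/u\rfloor$, and $\MM$ contains all $i$ with $\mu_i\geq u$. Every $i\in\MM$ satisfies $\mu_i>0$ and hence, by~\eqref{eq:mu}, $x_i\geq\max\{u,\mu_i\}=u+(\mu_i-u)_+>0$. We conclude
\begin{align*}
\sum_{i\in\MM}x_i\geq u\,\#\MM+\sum_{i=1}^N(\mu_i-u)_+\geq\Psi_N-u+\sum_{i=1}^N(\mu_i-u)_+=\Theta-u\geq\theta S.
\end{align*}

\emph{Step 3: The cardinality.} By~\eqref{eq:mu}, we have $(\mu_i-U)_+=(x_i-U)_+$. Summation over a minimal D\"orfler set shows $\sum_i(x_i-U)_+\geq\theta S-UN_\theta$. Therefore
\begin{align*}
u\,\#\MM\leq\Psi_N\leq\sum_{i=1}^N\min\{\mu_i,U\}=\Theta-\sum_{i=1}^N(x_i-U)_+\leq a+UN_\theta.
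\end{align*}
Since $N_\theta\geq1$, this yields $\#\MM\leq q+q^3N_\theta\leq1+q^4N_\theta$. For $C>1$, we have $q^4\leq C$. For $C=1$, we obtain $\#\MM\leq N_\theta+3/2$, and $\#\MM$ is an integer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}
For normalized inputs, $S=1$ is a constant which enters the first cell as a bias. For general inputs, an additional layer with $h_i=h_{i-1}+x_i$ is placed in front and provides $S$ as its final state.

Let $R_\nu:=q^{b^{k-1-\nu}}$ for $\nu=0,\ldots,k-1$, so that $R_0\geq q^K$, $R_{\nu-1}=R_\nu^b$, and $R_{k-1}=q$. Starting from $a_0$ in Lemma~\ref{lem:fixed}, define $a_\nu$ by~\eqref{eq:update} with the thresholds
\begin{align*}
t_j^\nu:=R_\nu^{\,j}\,a_{\nu-1},\qquad j=0,\ldots,b.
\end{align*}
We claim that $a_\nu\leq t^\star\leq R_\nu a_\nu$. For $\nu=0$, this is Lemma~\ref{lem:fixed}. If it holds for $\nu-1$, then $t^\nu_0\leq t^\star\leq t^\nu_b$, and Lemma~\ref{lem:search} gives $a_\nu\leq t^\star\leq R_\nu t^\nu_{j^\star-1}\leq R_\nu a_\nu$.

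For $\nu=1,\ldots,k-1$, layer $\nu$ has the state
\begin{align*}
h_i^\nu=\big(S,a_{\nu-1},P^\nu_{i,0},\ldots,P^\nu_{i,b}\big)\in\R^{b+3},\quad\text{where}\quad P^\nu_{i,j}:=P^\nu_{i-1,j}+\phi(x_i,t^\nu_j).
\end{align*}
This is of the form~\eqref{eq:rnn}. Indeed, $a_0$ is a multiple of $S$, and since $g(t_j^\nu)=P^\nu_{N,j}-\theta S$, formula~\eqref{eq:update} computes $a_\nu$ from the final state $h_N^\nu$.

The thresholds $t^{k-1}_j$ satisfy the assumptions of Lemma~\ref{lem:round}. Layer $k$ has the state $h_i^k=(\Phi_i,\Psi_{i-1},\Psi_i,u)$, padded with zeros. By~\eqref{eq:update} and~\eqref{eq:PhiPsi}, it is a function of $h_i^{k-1}$, $h_{i-1}^k$, and $h_N^{k-1}$. Lemma~\ref{lem:round} shows that the read-out~\eqref{eq:readout} returns a $(\theta,C)$-marking.

Every cell is a composition of a bounded number of affine maps with $\mathcal O(b)$ non-zero coefficients and of the entrywise operations $t_+$ and $\min\{s,t\}=s-(s-t)_+$. Since also $t=t_+-(-t)_+$, it is a ReLU network of the stated size. For $\bx=0$, all states vanish and nothing is marked. Finally, appending zeros to a shorter sequence changes neither $S$, nor $N_\theta$, nor the final states of the layers before the last, and zero entries are never marked. Hence the network is also correct for lengths less than $N$. \qed

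\section{Construction of the Hard Inputs}\label{sec:lower}
The hard inputs encode a tree in which each inner node points to one of its children. A correct marking reveals one bit stored at the leaf to which these pointers lead. We show that a narrow network can follow only a bounded number of pointers per layer.

\subsection{Essential sets of coordinates}
We need a way to say that a set of inputs leaves certain parameters completely undetermined. Let $I$ be a finite set, $F\subseteq[-1,1]^I$ compact, and $J\subseteq I$. A continuous map $g\colon F\to\R^J$ is \emph{admissible} if, for all $j\in J$ and $\tau\in F$,
\begin{align*}
|\tau_j|=1\quad\text{implies}\quad g_j(\tau)=\tau_j.
\end{align*}
We call $J$ \emph{essential on $F$} if every admissible map $g\colon F\to\R^J$ has a zero. For $J=\emptyset$, this means $F\neq\emptyset$. This is the classical notion of an essential family of pairs of closed sets from dimension theory (see, e.g.,~\cite{engelking}), applied to opposite faces of the cube. The Poincar\'e--Miranda theorem, a form of Brouwer's fixed point theorem, states that $I$ is essential on $[-1,1]^I$. If $J$ is essential on $F$, so is every subset of $J$, because missing components can be supplied by $g_j(\tau):=\tau_j$.

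An admissible map on a closed subset $F'\subseteq F$ always has an admissible extension to $F$. To see this, apply Tietze's theorem to each component $g_j$, prescribed on the closed set $F'\cup\set{\tau\in F}{|\tau_j|=1}$.

\begin{lemma}\label{lem:slice}
Let $J$ be essential on $F$, $j\in J$, and $-1<\xi<1$. Then $J\setminus\{j\}$ is essential on the slice $\set{\tau\in F}{\tau_j=\xi}$. In particular, the slice is not empty.
\end{lemma}
\begin{proof}
Extend a given admissible map from the slice to $F$. Add the component $g_j(\tau):=\chi(\tau_j)$, where $\chi$ is an increasing homeomorphism of $[-1,1]$ with $\chi(\xi)=0$. The resulting map is admissible for $J$. It has a zero, and this zero lies in the slice.
\end{proof}

The next lemma takes the place of the pigeonhole principle. It says that fewer than $m$ real numbers, depending continuously on $m$ groups of parameters, leave one whole group undetermined, however large the groups are. If each group is a single coordinate of the full cube, this is a form of Lebesgue's covering theorem. The proof is a Lusternik--Schnirelmann type argument (compare~\cite{karasev}) and uses coverings in the spirit of~\cite{ostrand}.

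\begin{lemma}\label{lem:split}
Let $J_1,\ldots,J_m$ be non-empty and pairwise disjoint, and let their union be essential on $F$. Let $f\colon F\to\R^d$ be continuous with $d<m$. Then there are $c\in\{1,\ldots,m\}$ and $y\in f(F)$ such that $J_c$ is essential on $f^{-1}(y)$.
\end{lemma}
\begin{proof}
Assume the contrary. For all $c$ and all $y\in f(F)$, there is then an admissible map $f^{-1}(y)\to\R^{J_c}$ without zeros. Extend it to an admissible map $g^{y,c}$ on $F$ and denote the zero set of the extension by $Z^{y,c}$. This set is compact and $y\notin f(Z^{y,c})$. Hence
\begin{align*}
O_y:=\R^d\setminus\bigcup_{c=1}^mf(Z^{y,c})
\end{align*}
is an open neighborhood of $y$. Since $f(F)$ is compact, there is $\delta>0$ such that the intersection of $f(F)$ with any cube of side length at most $m\delta$ is contained in one of the sets $O_y$. Define
\begin{align*}
E_c:=\set{z\in\R^d}{{\rm dist}\big(z_i,\delta(c+m\Z)\big)\geq\delta/3\text{ for all }i=1,\ldots,d},\qquad c=1,\ldots,m.
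\end{align*}
Each coordinate of a point $z$ violates this condition for at most one $c$. As $d<m$, the sets $E_1,\ldots,E_m$ cover $\R^d$.

Each $E_c$ is a union of pairwise disjoint closed cubes of side length less than $m\delta$, and finitely many of them meet $f(F)$. On the preimage of each such cube, one of the maps $g^{y,c}$ has no zero. These preimages are compact and disjoint, so we obtain an admissible map $g^c\colon f^{-1}(E_c)\to\R^{J_c}$ without zeros. Extend it admissibly to $F$. Then $(g^1,\ldots,g^m)$ is admissible for $J_1\cup\ldots\cup J_m$. It has no zero, since the sets $f^{-1}(E_c)$ cover $F$. This contradicts the assumption.
\end{proof}

\subsection{Round elimination}
Let $V$ be the set of nodes of the complete $m$-ary tree with levels $0,\ldots,r$, where $m\geq2$ and the root has level $0$. The children of an inner node $v$ are $v_1,\ldots,v_m$, and $V(v)$ consists of $v$ and its descendants. Fix numbers $-1<\xi_1<\ldots<\xi_m<1$. We say that $\tau\in[-1,1]^V$ \emph{points to} a node if $\tau_v=\xi_c$ for every edge $(v,v_c)$ on the path from the root to this node.

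Given a partition $V=V_1\cup\ldots\cup V_P$, we consider input sequences of the form
\begin{align}\label{eq:blocks}
\bx(\tau)=\big(\bx^0,\,\bx^1(\tau|_{V_1}),\ldots,\bx^P(\tau|_{V_P})\big),\qquad\tau\in[-1,1]^V.
\end{align}
Here the prefix $\bx^0$ is constant, and each block $\bx^p$ has fixed length and depends continuously on its argument. For a network with $k$ layers and width $w$, we use two configurations:
\begin{itemize}
\item[(a)] $m=w+1$, $r=2(k-1)$, and $P=2$. The set $V_1$ consists of the odd levels and $V_2$ of the even levels.
\item[(b)] $k\geq2$, $m=kw$, $r=k-1$, and $P=k$. The set $V_p$ is level $k-p$, so that the leaves come first.
\end{itemize}

\begin{proposition}\label{prop:fool}
Consider a continuous deep RNN with $k$ layers and width $w$ on inputs~\eqref{eq:blocks} in configuration {\rm(a)} or~{\rm(b)}. Then there are a leaf $v$ and parameters $\tau^-,\tau^+$ which point to $v$ and satisfy $\tau^\pm_v=\pm1/2$, such that the network marks the same positions of the prefix for $\bx(\tau^-)$ and for $\bx(\tau^+)$.
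\end{proposition}
\begin{proof}
By~\eqref{eq:rnn}, the states of the layers $1,\ldots,j$ on the prefix are continuous functions of the final states $h_N^1,\ldots,h_N^{j-1}$. It therefore suffices to find $\tau^\pm$ for which $h_N^1,\ldots,h_N^{k-1}$ agree. For $k=1$ there is nothing to show, so let $k\geq2$.

We call the state of layer $j$ at the last position of block $p\geq1$ the \emph{message} $s_{j,p}$, and we order the messages lexicographically in $(j,p)$. Note that $s_{j,P}=h_N^j$. By~\eqref{eq:rnn}, the message $s_{j,p}$ is a continuous function of $\tau|_{V_p}$ and of the earlier messages. A \emph{box} is a product $F=F_1\times\ldots\times F_P$ of compact sets $F_p\subseteq[-1,1]^{V_p}$. If all messages before $s_{j,p}$ are constant on a box, then $s_{j,p}$ is, on this box, a continuous function of the $p$-th factor alone. Prescribing its value thus yields a box again, and the same holds if we prescribe several consecutive messages.

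\emph{Configuration} (a). By induction on $\nu=0,\ldots,r$, we find a node $v$ of level $\nu$ and a box $F$ such that
\begin{itemize}
\item the first $\nu$ messages are constant on $F$,
\item every $\tau\in F$ points to $v$,
\item $V(v)\cap V_p$ is essential on $F_p$ for $p=1,2$.
\end{itemize}
For $\nu=0$, take the root and the full cube. Let $\nu<r$. Message number $\nu+1$ belongs to block $p=1$ if $\nu$ is even and to block $p=2$ if $\nu$ is odd. In both cases $v\notin V_p$, so $V(v)\cap V_p$ is the disjoint union of the $m=w+1$ non-empty sets $V(v_c)\cap V_p$. The message is a continuous map $F_p\to\R^w$. Lemma~\ref{lem:split} provides $c$ and a fiber of this map on which $V(v_c)\cap V_p$ is essential. We replace $F_p$ by this fiber and the other factor by its slice $\tau_v=\xi_c$. By Lemma~\ref{lem:slice}, the three properties hold for $\nu+1$ and $v_c$.

For $\nu=r$, the node $v$ is a leaf, all $2(k-1)$ messages of the first $k-1$ layers are constant on $F$, and both factors are non-empty. By Lemma~\ref{lem:slice}, $F$ contains points $\tau^\pm$ with $\tau^\pm_v=\pm1/2$.

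\emph{Configuration} (b). By induction on $\nu=0,\ldots,r$, we find a node $v$ of level $\nu$ and a box $F$ such that
\begin{itemize}
\item all messages of the first $\nu$ layers are constant on $F$,
\item every $\tau\in F$ points to $v$, and the factors of the levels $0,\ldots,\nu-1$ are single points,
\item $V(v)$ is essential on $F$.
\end{itemize}
Again we start with the root and the full cube. For $\nu<r$, write $F=G\times F'\times\{\pi\}$. Here $G$ is the product of the first $r-\nu$ factors, which belong to the levels $r,\ldots,\nu+1$, the factor $F'$ belongs to level $\nu$, and $\pi$ collects the fixed coordinates. The set $V(v)\setminus\{v\}=V(v_1)\cup\ldots\cup V(v_m)$ is essential on $F$. It is also essential on $G$, since an admissible map on $G$ can be composed with the projection $F\to G$. The first $r-\nu$ messages of layer $\nu+1$ form a continuous map $G\to\R^{(r-\nu)w}$, and $(r-\nu)w<m$. Lemma~\ref{lem:split} provides $c$ and a fiber $G'$ of this map on which $V(v_c)$ is essential. As noted above, $G'$ is again a product. By Lemma~\ref{lem:slice}, there is $\sigma\in F'$ with $\sigma_v=\xi_c$. On the box $G'\times\{\sigma\}\times\{\pi\}$, the remaining messages of layer $\nu+1$ are constant as well, because their blocks are fixed. This box has the three properties for $\nu+1$ and $v_c$.

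For $\nu=r=k-1$, Lemma~\ref{lem:slice} provides $\tau^\pm\in F$ as before.
\end{proof}

\subsection{Encoding the tree in the indicators}
We first turn the tree into a median problem for tokens on a line, along the lines of~\cite{ccm}. Then we replace each token by a unit of mass which is split into equal entries. The tokens are spaced in such a way that, for $C>1$, the line has length comparable to $\log N$.

\begin{lemma}\label{lem:hard}
Let $m\geq2$ and $r\geq0$ satisfy $(2m)^r\leq\Lambda$. Then there are sequences $\bx(\tau)\in\Delta_N$, $\tau\in[-1,1]^V$, with the following properties.
\begin{itemize}
\item[(i)] Every position is either declared constant, and its entry does not depend on $\tau$, or it is owned by one node $v$, and its entry is a continuous function of $\tau_v$. Every node owns at least one position.
\item[(ii)] Let $\tau^\pm$ point to a leaf $v$ with $\tau_v^\pm=\pm1/2$, and let $\MM^\pm$ satisfy~\eqref{eq:weak} for $\bx(\tau^\pm)$. Then $\MM^-$ and $\MM^+$ differ at a constant position.
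\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: Tokens.} A node of level $r-h$ is said to have height $h$. Set
\begin{align*}
\ell_h:=2(2m)^h,\qquad n_h:=2(2m-1)^h,\qquad W:=\ell_r,\qquad n:=n_r,
\end{align*}
so that $2\leq n\leq W$. To each node $v$ of height $h$ we assign a closed interval $I_v$ of length $\ell_h$. The root gets $[0,W]$. For an inner node $v$, the \emph{right half} of $I_v$ is divided into $I_{v_1},\ldots,I_{v_m}$, from left to right.

A leaf $v$ has two tokens. One of them, the \emph{probe}, is fixed at the midpoint $z_v$ of $I_v$. The other one is at the left end of $I_v$ for $\tau_v=-1/2$ and at the right end for $\tau_v=1/2$. An inner node $v$ of height $h+1$ has $(m-1)n_h$ tokens. For $\tau_v=\xi_c$, we put $(m-c)n_h$ of them at the left end of $I_v$ and the remaining $(c-1)n_h$ at the right end. For all other values of $\tau_v$, the locations are extended continuously within $I_v$. By induction, the subtree of a node $v$ of height $h$ has $n_h$ tokens in total, and they stay in $I_v$ for all $\tau$.

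Now let $\tau$ point to the leaf $v$ and let $\tau_v=\pm1/2$. For $0\leq h<r$, let $v'$ be the node of height $h$ on the path to $v$, and suppose that it is the $c$-th child of its parent. The subtrees of its $c-1$ left siblings, together with the parent's own tokens at the left end, form $m-1$ packets of $n_h$ tokens to the left of $I_{v'}$ (end points included). In the same way, there are $m-1$ such packets to the right. These packets, for all $h$, comprise all tokens except the two of $v$. Hence all tokens other than the probe of $v$ have distance at least $1$ from $z_v$. We call them left or right tokens according to their side, and we find
\begin{align}\label{eq:count}
\#\{\text{left tokens}\}=\begin{cases}n/2&\tau_v=-1/2,\\ n/2-1&\tau_v=+1/2.\end{cases}
\end{align}
The point $z_v$ has distance at least $\ell_h/2$ from the left end of $I_{v'}$. The $j$-th nearest of the left packets of height $h$ therefore has distance at least $\ell_h/2+(j-1)\ell_h\geq\ell_h/2+2(j-1)$ from $z_v$. The numbers $\ell_h/2$ are distinct positive integers and $n_h\leq\ell_h$. For $Q\geq8$, the locations $z$ of the left tokens thus satisfy
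\begin{align}\label{eq:sum}
\sum_{\text{left tokens}}Q^{z-z_v}\leq\frac1Q+\frac{1}{1-Q^{-2}}\sum_{i=1}^\infty2i\,Q^{-i}=\frac1Q+\frac{2}{Q(1-Q^{-2})(1-Q^{-1})^2}\leq\frac4Q.
\end{align}
Finally, we add $n':=\lceil n/\theta\rceil$ tokens which are fixed at $W$. They are right tokens for every leaf.

\emph{Step 2: Entries.} Define
\begin{align*}
Q:=\begin{cases}32C&C>1,\\1+1/W&C=1,\end{cases}\qquad\eps:=\frac1{32CW},\qquad t(z):=\eps Q^{-z},\qquad L:=\lceil Q^W/\eps\rceil.
\end{align*}
A token at $z\in[0,W]$ contributes the $L$ entries
\begin{align*}
\min\big\{t(z),\,(1-(j-1)t(z))_+\big\},\qquad j=1,\ldots,L.
\end{align*}
They depend continuously on $z$ and sum to one. We call those which equal $t(z)$ \emph{full}. There are at most $1/t(z)$ full entries, and their sum is at least $1-\eps$. We add one large entry $\beta$, determined by
\begin{align}\label{eq:beta}
\theta S=\beta+\frac n2-\frac14,\quad\text{where}\quad S=\beta+n+n'.
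\end{align}
Since $\theta n'\geq n$, we have $(1-\theta)\beta\geq n/2$ and hence $\beta\geq1$.

The number of entries so far is $1+(n+n')L\leq4WL/\theta$. For $C>1$, we have $L\leq33CWQ^W$ and $132CW^2\leq Q^W$, so this number is at most $Q^{2W}/\theta$. For $C=1$, we have $L\leq32eW+1\leq100W$, so it is at most $400W^2/\theta$. In both cases, $W\leq2\Lambda$ and~\eqref{eq:Lambda} show that it is at most $N$. We fill up the sequence with zeros.

The entries of a movable token are owned by its node. All other positions, among them those of the probes, are constant. This gives~(i) after division by the constant $S$. As~\eqref{eq:weak} is invariant under scaling, we omit this division below.

\emph{Step 3: Reduction of} (ii) \emph{to one estimate.} Let $\tau$ point to the leaf $v$, and let $\MM$ satisfy~\eqref{eq:weak} for $\bx(\tau)$. We refer to $\tau_v=-1/2$ as case $(-)$ and to $\tau_v=1/2$ as case $(+)$. Put $t:=t(z_v)$. The entries of the probe of $v$ are at most $t$, and those of right tokens are at most $t/Q$. Let $\mu$ be the sum of the marked entries of this probe, and let $\mu'$ be the sum of the marked entries of all right tokens.

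Let $\lambda$ be the $N_\theta$-th largest entry. The entries from this rank on sum to more than $(1-\theta)S$, so $\lambda\geq(1-\theta)S/N$. Since $\beta<\theta S$, we have $N_\theta\geq2$ and thus $\lambda\leq\eps\leq1/64$. In particular,
\begin{align}\label{eq:mass}
\sum_{i\in\MM}x_i\geq\theta S-\lambda\geq\theta S-\frac1{64}.
\end{align}
Let $A$ consist of the positions of $\beta$ and of the full entries of the $n/2$ leftmost tokens. By~\eqref{eq:count}, these are the left tokens in case $(-)$, and the left tokens together with the probe in case $(+)$. The entries in $A$ sum to at least $\beta+(1-\eps)n/2\geq\theta S$. This implies $N_\theta\leq\#A$ and $\lambda\geq\min_{i\in A}x_i$, so that
\begin{align}\label{eq:lambda}
\lambda\geq Qt\quad\text{in case }(-),\qquad\lambda\geq t\quad\text{in case }(+).
\end{align}
We will show
\begin{align}\label{eq:goal}
\mu\leq\frac5{32}\quad\text{in case }(-),\qquad\mu'\leq\frac5{32}\quad\text{in case }(+).
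\end{align}
This proves~(ii). Indeed, in case $(+)$, we have $\sum_{i\in\MM}x_i\leq\beta+n/2-1+\mu+\mu'$ by~\eqref{eq:count}. With~\eqref{eq:beta}, \eqref{eq:mass}, and~\eqref{eq:goal}, it follows that $\mu\geq3/4-1/64-5/32>1/2$. The marks on the probe therefore differ in the two cases.

\emph{Step 4: Proof of~\eqref{eq:goal} for $C>1$.} A token at $z$ has at most $Q^{z-z_v}/t$ full entries. In case $(-)$, estimate~\eqref{eq:sum} gives $t\,\#A\leq t+4/Q$, and thus
\begin{align*}
\mu\leq t\,\#\MM\leq t\,(C\,\#A+1)\leq2C\eps+\frac{4C}{Q}\leq\frac1{32}+\frac18=\frac5{32}.
\end{align*}
In case $(+)$, the probe adds at most $1$ to the bound for $t\,\#A$. Hence $t\,\#\MM\leq C+5/32\leq2C$ and $\mu'\leq t\,\#\MM/Q\leq1/16$.

\emph{Step 5: Proof of~\eqref{eq:goal} for $C=1$.} The $N_\theta$ largest entries sum to less than $\theta S+\lambda$. Together with~\eqref{eq:mass} and $\#\MM\leq N_\theta+1$, this shows
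\begin{align*}
\sum_{i=1}^N(x_i-\lambda)_+\leq\theta S+\lambda-\lambda N_\theta\quad\text{and}\quad\sum_{i\in\MM}(x_i-\lambda)\geq\theta S-2\lambda-\lambda N_\theta.
\end{align*}
Subtraction yields $\sum_{i\in\MM}(\lambda-x_i)_+\leq3\lambda$. A marked entry $x_i\leq\lambda/Q$ contributes at least $\lambda/(W+1)$ to this sum. There are thus at most $3(W+1)$ such entries, and they sum to at most $3(W+1)\eps\leq9/64<5/32$. By~\eqref{eq:lambda}, they include all marked entries of the probe in case $(-)$ and all marked entries of right tokens in case $(+)$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}
Since~\eqref{eq:marking} implies~\eqref{eq:weak}, it suffices to consider a network whose marked sets satisfy~\eqref{eq:weak} on $\Delta_N$. Take $m$, $r$, and the partition of $V$ from configuration (a) or (b), and assume that $(2m)^r\leq\Lambda$. The statement of Lemma~\ref{lem:hard} is invariant under a fixed permutation of the positions. We list the constant positions first, followed by those owned by the nodes in $V_1$, $V_2$, and so on. The sequences then have the form~\eqref{eq:blocks}. Proposition~\ref{prop:fool} provides $\tau^\pm$ for which the network marks the same constant positions, in contradiction to Lemma~\ref{lem:hard}(ii).

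Hence $(2m)^r>\Lambda$. Configuration (a) gives the first inequality in~\eqref{eq:lower}, and configuration (b) gives the second one for $k\geq2$. For $k=1$, the two inequalities coincide. \qed

\subsection{Proof of Proposition~\ref{prop:sign}}\label{sec:sign}
Let $\delta:=\min\{\theta,(1-\theta)/N\}$. For $\bz\in\Delta_{N-1}$, define
\begin{align*}
\bx(\bz):=\big((1-\theta+\delta)\bz,\ \theta-\delta\big)\in\Delta_N.
\end{align*}
The largest of the first $N-1$ entries is at least $\delta$, so $N_\theta(\bx(\bz))\leq2$. The last entry is less than $\theta$, so $\MM(\bx(\bz))$ contains an index $i<N$ with $z_i>0$. Hence the numbers
\begin{align*}
\gamma_i(\bz):=\big(\min\{z_i,\,y_i(\bx(\bz))\}\big)_+,\qquad i=1,\ldots,N-1,
\end{align*}
do not all vanish. The map $\bz\mapsto\gamma(\bz)/\sum_i\gamma_i(\bz)$ is continuous and sends every face of the simplex $\Delta_{N-1}$ into itself. It is a standard consequence of Brouwer's theorem that such a map is onto. At a preimage of the barycenter, all $\gamma_i$ are positive, and the indices $1,\ldots,N-1$ are all marked. \qed

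\end{document}
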